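# The accuracy limit of local consequent learning in fuzzy systems with few activated rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many evolving fuzzy systems fit each rule separately by weighted least squares, and some activate only a few rules per sample. This paper determines how accurate such systems can become. The setting is an i.i.d. stream on the $L$-dimensional unit cube, with fixed premises and the same weights for learning and inference. For every bounded input density and every choice of membership functions, $N$ first-order rules leave a steady-state error of at least $cN^{-4/L}$ on some quadratic target. For smooth positive densities, this rate is attained up to the boundary on all targets with four bounded derivatives. The rule base depends on neither the target nor the density, and a randomised selection activates at most $5L^3$ of its rules. For zero-order rules, under the same conditions on the density and on twice differentiable targets, the limit is $N^{-2/L}$, and $L+1$ activated rules are necessary and sufficient to reach it. With $s$ activated zero-order rules, the largest $\alpha$ for which the error $N^{-\alpha/L}$ is attainable in every dimension, up to logarithmic factors, is exactly $2-2^{1-s}$. Each further activated rule thus halves the distance to the limit. In high dimensions, this gain requires rules with vanishingly small firing strengths.

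*Keywords:* Evolving fuzzy system; Local learning; Rule selection; Approximation order

## 1. Introduction

Evolving fuzzy systems (EFSs) learn IF–THEN rules from a data stream in a single pass [1,2]. Their premises are obtained in many ways, but their consequents are very often learned by one scheme. Each rule runs its own recursive least squares (RLS) algorithm, weighting the samples by its normalised firing strength, and the same weights blend the rule outputs [1]. This scheme is known as *local learning*. It is cheaper than fitting all consequents jointly, and it gives rules that can be interpreted individually [3].

The self-adaptive fuzzy learning (SAFL) system of Gu and Shen [4] takes the idea further. Motivated by reasoning with the fewest possible rules [5], it lets only the most strongly fired rules produce the output and receive updates. Its stability analysis bounds the long-run error by an inherent approximation error, which is assumed to become small as rules are added. Optimisation of the premises is proposed there as future work. Two questions remain. How fast can the error of a locally learned system decrease with the number $N$ of rules, given the best possible premises? How many rules must be activated per sample to obtain that accuracy?

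Universal approximation theorems [6] do not answer these questions, because they choose the consequents freely. Call $\alpha$ the *order* of a family of rule bases if its error decreases as $N^{-\alpha/L}$, where $L$ is the input dimension. Local learning with consequents of degree $m=0$ is Perfilieva's fuzzy transform [7], and $m=1$ gives its first-degree version [8]. Kokainis and Asmuss [9] showed that uniform B-spline partitions, under Lebesgue measure and away from the boundary, give order $2m+2$. A similar cancellation of bias is known for kernel smoothers [10,11].

For $m=0$ the learning operator is positive, and a barrier at order two is of the classical Korovkin type [12]. That argument is unavailable for first-order rules. Studies of sparse activation have treated the approximation of Lipschitz functions [13,14] and statistical error bounds for top-$k$ and top-$p$ routing [15]. They do not determine the order as a function of the number of activated rules.

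The contributions of this paper concern i.i.d. streams and fixed premises. The lower bounds assume a bounded input density, and the constructions assume a positive $C^2$ density.

1. No membership functions give locally learned first-order rules an order above four, even on quadratic targets (Theorem 1).
2. Order four is attained on $C^4$ targets on the whole cube, with at most $5L^3$ randomly selected rules per sample (Theorem 2). With clipped rule outputs, RLS then achieves the minimax statistical rate (Corollary 1).
3. For zero-order rules on $C^2$ targets, $s$ activated rules give order $2-2^{1-s}$ up to logarithms, and no larger order holds in all dimensions (Theorems 3 and 4). For first-order rules with symmetric weights, a fixed $s$ gives no gain in order as $L\to\infty$ (Theorem 5).

Section 2 states the problem, and Section 3 describes the rule bases. Section 4 contains the accuracy analysis. Section 5 illustrates the bounds, and Section 6 concludes.

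## 2. Problem statement

Consider $N$ rules of the form

$$\mathrm R_n:\ \text{IF }(x\sim p_n)\ \text{THEN }(y_n=\bar x^Ta_n),$$

where $x\in[0,1]^L$, $\bar x=1$ for zero-order rules ($m=0$), and $\bar x=[1,x^T]^T$ for first-order rules ($m=1$). The premises enter only through the normalised firing strengths

$$\lambda_n=\lambda_n(x,\xi)\ge0,\qquad \sum_n\lambda_n=1 .$$

These are arbitrary measurable functions. The optional variable $\xi$ is drawn independently for each sample and allows randomised selection. A rule base is *$s$-sparse* if at most $s$ of the $\lambda_n$ are non-zero at a time. SAFL with frozen premises is a special case of this model.

The samples $(x_k,y_k)$ are i.i.d., and $x_k$ has density $\rho$. Given $x_k$, the output $y_k$ has mean $f(x_k)$ and variance at most one. Started from $a_n=0$ and the covariance matrix $\Omega_0I$, the fuzzily weighted RLS algorithm [1] holds

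$$a_{n,k}=\Big(\Omega_0^{-1}I+\sum_{j\le k}\lambda_{n,j}\bar x_j\bar x_j^T\Big)^{-1}\sum_{j\le k}\lambda_{n,j}\bar x_jy_j \tag{1}$$

after $k$ samples. Rules with $\mathbb E\lambda_n=0$ are discarded. By the law of large numbers, the consequent of $\mathrm R_n$ converges almost surely to

$$P_nf=\arg\min_{\deg g\le m}\ \mathbb E\big[\lambda_n(f-g)^2\big].$$

The steady-state error of the system is therefore

$$\mathcal E(f)=\Big(\mathbb E\Big[\Big(f-\sum_n\lambda_nP_nf\Big)^2\Big]\Big)^{1/2}. \tag{2}$$

Let $\mathcal F_m$ consist of the functions whose partial derivatives of orders $0,\dots,2m+2$ are continuous and bounded by 2 on the cube. It contains the monomials of degree $m+1$. Put $\mathcal E_m=\sup_{f\in\mathcal F_m}\mathcal E(f)$. Two assumptions are used:

- **(A1)** $\rho$ is bounded.
- **(A2)** $\rho$ is positive and twice continuously differentiable on the closed cube.

Positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $L$, $s$ and $\rho$ unless stated otherwise. Statements that hold "in every dimension" concern exponents, not constants.

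## 3. Proposed rule bases

Both constructions use the classical cosine grading $X(\theta)=(1-\cos\theta)/2$, applied to each coordinate. The mesh is $h=\pi/M$, where $M\ge8$ is an integer.

### 3.1. Graded spline rule base

Let $B$ be the centred cubic B-spline, supported on $[-2,2]$. For every real $\tau$ [16],

$$\sum_{j\in\mathbb Z}B(\tau-j)(\tau-j)^r=\int B(u)u^r\,du=1,\ 0,\ \tfrac13,\ 0\quad\text{for } r=0,1,2,3. \tag{3}$$

For $\theta\in[0,\pi]$ and $j=-1,\dots,M+1$, put $b_j(X(\theta))=B(\theta/h-j)$. The rule $n=(j_1,\dots,j_L)$ has the firing strength

$$\lambda_n(x)=\prod_i b_{j_i}(x_i).$$

There are $N=(M+3)^L$ rules, of which at most $4^L$ fire at any input.

### 3.2. Balanced rule selection

Let $\nu_j$ be the probability measure on $[0,1]$ proportional to $b_j(x)\,dx$. Denote its mean by $c_j$ and its variance by $v_j$. Write its third and fourth central moments as $\gamma_jv_j$ and $\omega_jv_j$, and put $d_j=x-c_j$.

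For a multivariate rule, $d_i,v_i,\gamma_i,\omega_i$ denote these numbers in coordinate $i$. The *statistics* of the rule at $x$ are $d_1,\dots,d_L$ if $m=0$. If $m=1$, they are

$$d_id_{i'}\ (i<i'),\quad d_i^2-v_i-\gamma_id_i,\quad d_id_{i'}d_{i''}\ (i\le i'\le i''),\quad d_iv_{i'},\quad d_i\omega_{i'} . \tag{4}$$

Let $q$ be their number. Then $q+1=L+1$ for $m=0$, and $q+1\le5L^3$ for $m=1$.

Start from the spline weights $\lambda$, and repeat the following stages while more than $q+1$ weights are positive.

**Stage 1.** Choose a non-zero vector $z$, supported on the positive weights, whose entries sum to zero and which is orthogonal to every statistic.

**Stage 2.** Let $t_+,t_->0$ be the largest steps for which $\lambda+t_+z$ and $\lambda-t_-z$ are non-negative. Move to the first vector with probability $t_-/(t_++t_-)$, and otherwise to the second.

Each repetition removes a rule. It preserves the expected weights and the weighted average of every statistic. This is the flight phase of the cube method of Deville and Tillé [17].

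### 3.3. Successive rounding rule base

This construction is for zero-order rules and a prescribed $s\ge1$. Take $M$ large enough that $\eta=h^{2^{1-s}}\le1/3$. Set

$$t_\ell=\eta^{2^\ell-1}\quad(1\le\ell<s),\qquad t_0=1-\sum_{\ell\ge1}t_\ell\ge\tfrac12 .$$

Write the input as $X(\theta)$ with $\theta\in[0,\pi]^L$, and let $[\cdot]$ denote rounding to the nearest point of $h\mathbb Z^L$.

**Stage 1.** Give the weight $t_0$ to the lattice point $[\theta]$, and put $u_1=\theta-[\theta]$.

**Stage 2.** For $\ell=1,\dots,s-1$, put $w_\ell=[u_\ell/t_\ell]$ and $u_{\ell+1}=u_\ell-t_\ell w_\ell$. Give the weight $t_\ell$ to the lattice point $[\theta]+w_\ell$.

Lattice points with the same image under $X$ belong to the same rule, and their weights are added. The rule base is deterministic and $s$-sparse, with $N=(M+1)^L$ rules. The recursion resembles multi-stage vector quantisation [18].

### 3.4. Computational complexity

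Successive rounding costs $O(sL)$ operations per sample, with an absolute constant. Balanced selection reduces the number of RLS updates from $4^L$ to at most $5L^3$, although the selection itself starts from $4^L$ candidates. Neither construction uses $f$ or $\rho$.

## 4. Accuracy analysis

### 4.1. The limit of local learning

**Theorem 1.** *Assume (A1), and let $m\in\{0,1\}$. For every rule base with $N$ rules, some monomial $f$ of degree $m+1$ satisfies*

$$\mathcal E(f)\ge cN^{-(2m+2)/L}.$$

*The constant does not depend on the number of activated rules.*

Since the region of a rule may have any shape, the proof needs to bound the volume on which all quadratics can be nearly affine. The first lemma adapts the transform argument used for linear versions of Kneser's theorem [19].

**Lemma 1.** *Let $K$ be compact and connected. Let $U$ and $W$ be finite-dimensional spaces of continuous real functions on $K$, both containing 1. Then*

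$$\dim\operatorname{span}(UW)\ge\dim U+\dim W-1.$$

**Proof.** Use induction on $\dim W$. The case $\dim W=1$ is trivial.

The nowhere-vanishing elements of $U$ span $U$. If $gW\subset U$ held for all such elements $g$, then $WU\subset U$, and all powers of a non-constant $w\in W$ would lie in $U$. This is impossible, because $w$ takes infinitely many values.

Choose a nowhere-vanishing $g\in U$ with $gW\not\subset U$, and put

$$U'=U+gW,\qquad W'=W\cap g^{-1}U.$$

Both spaces contain 1, their dimensions sum to $\dim U+\dim W$, and $\dim W'<\dim W$. Moreover, $U'W'\subset\operatorname{span}(UW)$. The induction hypothesis completes the proof. ∎

**Lemma 2.** *For any affine functions $A_{ij}$ and any $t>0$, the set*

$$E=\{x\in[0,1]^L:\ |x_ix_j-A_{ij}(x)|\le t\ \text{ for all } i,j\}$$

*has volume at most $Ct^{L/2}$, where $C$ depends only on $L$.*

**Proof.** The number of components of a set defined by non-strict polynomial inequalities is bounded in terms of the dimension and their total degree [20]. It therefore suffices to treat one component $K$ of positive volume.

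By John's theorem [21], the convex hull of $K$ contains an ellipsoid and lies in its $L$-fold dilation. Let $\sigma_1\ge\dots\ge\sigma_L$ be the semi-axes. Let $z_1,\dots,z_L$ be coordinates along these axes in which the ellipsoid is the unit ball. On $K$, the product $z_az_b$ is within $Lt/(\sigma_a\sigma_b)$ of an affine function.

The claim is that $\sigma_i\sigma_{L+1-i}\le Ct$ for every $i$. Multiplying these inequalities gives $\operatorname{vol}K\le C\prod_i\sigma_i\le Ct^{L/2}$.

Suppose that the claim fails for some $i$. Then there is a sequence of compact connected sets, normalised as above, on which every $z_az_b$ with $a\le i$ and $b\le L+1-i$ is within $o(1)$ of an affine function. These affine functions are bounded on the sets, hence on the unit ball, so their coefficients are bounded.

Pass to a subsequence along which the coefficients converge and the sets converge in the Hausdorff metric. The limit set is compact and connected, and its convex hull contains the unit ball. All the stated products are affine on it. On this set, take

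$$U=\operatorname{span}(1,z_1,\dots,z_i),\qquad W=\operatorname{span}(1,z_1,\dots,z_{L+1-i}).$$

Their products span at most $L+1$ dimensions, whereas Lemma 1 requires at least $L+2$. ∎

**Proof of Theorem 1.** The normal equations give $\mathbb E[\lambda_n(f-P_nf)P_nf]=0$. Hence, whenever $|f|\le1$,

$$\mathbb E\sum_n\lambda_n(f-P_nf)^2=\mathbb E\Big[f\Big(f-\sum_n\lambda_nP_nf\Big)\Big]\le\mathcal E(f). \tag{5}$$

Let $e$ be the largest error among the monomials of degree $m+1$. It is positive, because the left side of (5) is positive.

Sum (5) over these monomials and apply Markov's inequality. With probability at least $1/2$, the input $x$ has a rule $n$ for which all of them satisfy $|f(x)-P_nf(x)|\le C\sqrt e$.

For a fixed rule, such inputs form a set of volume at most $C(\sqrt e)^{L/(m+1)}$. For $m=0$ the set lies in a cube of side $C\sqrt e$, and for $m=1$ Lemma 2 applies. Assumption (A1) now gives $1/2\le CNe^{L/(2m+2)}$. ∎

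**Remark 1.** When $s=1$, the left side of (5) equals $\mathcal E(f)^2$. The same proof then bounds the order by $m+1$, which piecewise fitting on a grid attains. Overlap between rules can therefore at most double the order. Jointly fitted consequents have no such limit, since B-spline memberships of degree $p$ reproduce all polynomials of degree $p$ [16].

**Remark 2.** The premises may be tuned to $\rho$ in any way, but one rule base must serve all the monomials. Equivalently, they may also be tuned to the multi-output target whose outputs are these monomials.

### 4.2. Attaining the limit

**Theorem 2.** *Assume (A2), and let $m\in\{0,1\}$. For every $f\in\mathcal F_m$ and every $x\in[0,1]^L$, the graded spline rule base satisfies*

$$\Big|f(x)-\sum_n\lambda_nP_nf(x)\Big|\le CN^{-(2m+2)/L}.$$

*The same holds for every outcome of balanced selection, which activates at most $L+1$ rules if $m=0$ and at most $5L^3$ rules if $m=1$.*

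**Lemma 3.** *Let $x=X(\theta)\in[0,1]$ with $\theta\in[0,\pi]$, and put $\delta=h(h+X'(\theta))$. If $b_j(x)>0$, then $\nu_j$ is supported within $C\delta$ of $x$, and*

$$v_j\ge c\delta^2,\qquad|\gamma_j|\le Ch^2,\qquad0\le\omega_j\le C\delta^2 .$$

*With $\langle F\rangle=\sum_jb_j(x)F_j$, one also has $\langle d\rangle=O(h^2)$ and*

$$\langle d^3\rangle,\ \langle dv\rangle,\ \langle d\omega\rangle,\ \langle d^2-v-\gamma d\rangle=O(h^4).$$

**Proof.** The support corresponds to angles within $4h$ of $\theta$, so it lies within $C\delta$ of $x$. It contains an angular interval of length $h/2$ on which $b_j\ge1/48$, so $\int b_j\,dx\ge c\delta$. The density of $\nu_j$ is thus at most $C/\delta$, which gives $v_j\ge c\delta^2$. The support bound also gives $|d_j|,|\gamma_j|\le C\delta$ and $v_j,\omega_j\le C\delta^2$.

If $\theta$ is within $4h$ of $0$ or $\pi$, then $\delta=O(h^2)$, and these bounds prove every assertion.

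Otherwise, no firing spline is truncated by the boundary. Put

$$a=X'(\theta),\qquad\beta=X''(\theta),\qquad\varepsilon=h/a\le1,\qquad\tau=\theta/h-j.$$

Write a random point of $\nu_j$ as $x'=X(h(j+V))$. By Taylor's theorem, $V$ has density $B(V)(1+\beta\varepsilon V+O(\varepsilon^2))$, and

$$\frac{x'-x}{ah}=V-\tau+\frac{\beta\varepsilon}2(V-\tau)^2+O(\varepsilon^2).$$

Taking the mean and then centring gives

$$\frac{d_j}{ah}=\tau-\frac{\beta\varepsilon}2(1+\tau^2)+O(\varepsilon^2),\qquad
\frac{x'-c_j}{ah}=V(1-\beta\varepsilon\tau)+\frac{\beta\varepsilon}2(V^2-1)+O(\varepsilon^2).$$

Since $B$ is even, there are absolute constants $\kappa_1,\kappa_2$ such that

$$\frac{v_j}{(ah)^2}=\frac{1-2\beta\varepsilon\tau}3+O(\varepsilon^2),\qquad
\frac{\gamma_j}{ah}=\kappa_1\beta\varepsilon+O(\varepsilon^2),\qquad
\frac{\omega_j}{(ah)^2}=\kappa_2+O(\varepsilon).$$

By (3), $\langle\tau\rangle=\langle\tau^3\rangle=0$ and $\langle\tau^2\rangle=1/3$. Hence $\gamma_j$ and $\langle d\rangle$ are $O(ah\varepsilon)=O(h^2)$. The averages $\langle d^3\rangle$, $\langle dv\rangle$ and $\langle d\omega\rangle$ are $O((ah)^3\varepsilon)=O(h^4)$. Finally,

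$$\frac{d_j^2-v_j-\gamma_jd_j}{(ah)^2}=\tau^2-\frac13-\beta\varepsilon\Big(\tau^3+\Big(\frac13+\kappa_1\Big)\tau\Big)+O(\varepsilon^2).$$

The average of the right side is $O(\varepsilon^2)$, and $(ah)^2\varepsilon^2=h^4$. ∎

**Proof of Theorem 2.** Fix $x$. Under the product weights $\lambda_n(x)$, the coordinate indices of a rule are independent. Lemma 3 therefore shows that every statistic has weighted average $O(h^{2m+2})$. In particular, a statistic in (4) that involves several coordinates has an isolated factor $d_i$. Its average is $O(h^2)$, and the remaining factor is $O(h^2)$.

Balanced selection preserves these averages. It also preserves every $P_n$, since it preserves the expected weights. It thus suffices to prove the following claim.

*For each firing rule $n$, the residual $(f-P_nf)(x)$ is a linear combination of its statistics, up to $O(h^{2m+2})$. The coefficients are bounded and independent of $n$.*

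Let $x'$ range over the support box of the rule, and let $\nu=\bigotimes_i\nu_{j_i}$. Put $Z=x'-x$ and $Y=x'-\mathbb E_\nu x'$, so that $Z=Y-d$ and $|Z|\le Ch$. The fit $P_n$ is the orthogonal projection for the measure $(1+\psi)\nu$, where

$$\psi=\frac{\rho(x')}{\rho(x)}-1=g^TZ+O(h^2),\qquad g=\frac{\nabla\rho(x)}{\rho(x)}.$$

For $m=0$, this change of measure moves the mean by $O(h^2)$. Hence $(f-P_nf)(x)=\nabla f(x)^Td+O(h^2)$, as claimed.

For $m=1$, let $P^0$ be the projection onto affine functions in $L^2(\nu)$, and put $R^0=I-P^0$. Explicitly,

$$P^0F=\mathbb E_\nu F+\sum_i\frac{\mathbb E_\nu[FY_i]}{v_i}\,Y_i . \tag{6}$$

By Lemma 3, the supremum of an affine function on the box is at most $C$ times its $L^2(\nu)$ norm. Both $P^0$ and $P_n$ are consequently bounded in the supremum norm on the box.

Taylor's theorem gives $R^0f=O(h^2)$. Put $\pi_n=P_nR^0f$, so that $f-P_nf=R^0f-\pi_n$. The normal equations for $P_n$ read

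$$\pi_n=P^0[\psi(R^0f-\pi_n)].$$

They give first $\pi_n=O(h^3)$, and then $\pi_n=P^0[\psi R^0f]+O(h^4)$.

Let $Q_2$ and $Q_3$ be the quadratic and cubic Taylor terms of $f$ at $x$, as forms in $Z$. Then

$$(f-P_nf)(x)=R^0Q_2(x)+\Big\{R^0Q_3(x)-P^0\big[(g^TZ)R^0Q_2\big](x)\Big\}+O(h^4). \tag{7}$$

Evaluation at $x$ means setting $Y=d$. By (6), $R^0[Z_iZ_{i'}](x)$ equals $d_id_{i'}$ for $i\ne i'$, and equals $d_i^2-v_i-\gamma_id_i$ for $i=i'$. These are statistics.

For the term in braces, assign degree one to $Y_i,d_i,\gamma_i$ and degree two to $v_i,\omega_i$. By (6) and independence, $P^0$ maps each monomial in $Y$ of degree at most three to a homogeneous polynomial of the same degree in $Y,v,\gamma,\omega$. The term in braces is therefore homogeneous of degree three in $d,v,\gamma,\omega$, with bounded coefficients independent of $n$. Its monomials that contain some $\gamma_i$ are $O(h^4)$ by Lemma 3. All the others are listed in (4). ∎

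**Corollary 1.** *Assume (A2), and let $m=1$ and $f\in\mathcal F_1$. Run RLS on the graded spline rule base, with or without selection. When predicting, clip each rule output to $[-3,3]$. After $k$ samples, the mean squared error relative to $f$ at a fresh input is at most*

$$C\big(N^{-8/L}+N/k\big),$$

*where $C$ may also depend on $\Omega_0$. Choosing $N\asymp k^{L/(8+L)}$ gives $k^{-8/(8+L)}$, the minimax rate for four derivatives [22].*

**Proof.** The bound is trivial for bounded $M$, so let $h$ be small. Fix a rule, and put $\mu=\mathbb E\lambda_n$ and $G=\mathbb E[\lambda_n\bar x\bar x^T]$. Let $\hat G$ be the empirical version of $G$, and let $a^*$ be the coefficient vector of $P_nf$.

On the support box, $P_nf$ is within $O(h^2)$ of both $f$ and a tangent plane of $f$. The sides of the box are at least $ch^2$. Hence $|P_nf|\le3$ there, and $|a^*|\le C$.

The norm comparison after (6) gives $\bar x^TG^{-1}\bar x\le C/\mu$ on the box. Therefore

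$$\mathbb E\|G^{-1/2}(\hat G-G)G^{-1/2}\|_F^2\le \frac{C}{k\mu}.$$

Thus $\hat G\succeq G/2$, except with probability at most $C/(k\mu)$.

The vector $\zeta=\sum_{j\le k}\lambda_{n,j}\bar x_j(y_j-\bar x_j^Ta^*)$ is a sum of independent centred terms, so $\mathbb E[\zeta^TG^{-1}\zeta]\le Ck$. By (1),

$$(k\hat G+\Omega_0^{-1}I)(a_{n,k}-a^*)=\zeta-\Omega_0^{-1}a^*.$$

When $\hat G\succeq G/2$, it follows that

$$\frac k2(a_{n,k}-a^*)^TG(a_{n,k}-a^*)\le\frac4k\zeta^TG^{-1}\zeta+\frac{2|a^*|^2}{\Omega_0}.$$

Otherwise, the clipped output $\hat y_n$ contributes at most $36\mu$ to the weighted squared error. Altogether, $\mathbb E[\lambda_n(\hat y_n-P_nf)^2]\le C/k$. Jensen's inequality, summation over the rules and Theorem 2 complete the proof. ∎

### 4.3. The value of each activated rule

**Theorem 3.** *Assume (A2), and let $m=0$ and $s\ge1$. The $s$-sparse successive rounding rule base satisfies*

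$$\mathcal E_0\le CN^{-(2-2^{1-s})/L}(\log N)^{L/2}.$$

**Proof.** Put $e=h^2/\eta=h^{2-2^{1-s}}$, and extend the rounding procedure to all $\theta\in\mathbb R^L$. Apart from ties, which form a null set, it commutes with lattice translations and coordinate sign changes. The weight of a lattice point $p$ is therefore $\varphi(\theta-p)$, where $\varphi$ is even in each coordinate. Also, $\bar\varphi=h^{-L}\varphi$ is a probability density.

Rounding gives

$$|u_\ell|_\infty\le\tfrac h2\,\eta^{2^{\ell-1}-1},\qquad|w_\ell|_\infty\le h\,\eta^{-2^{\ell-1}}.$$

Thus $|u_s|_\infty\le e/2$ and $t_\ell|w_\ell|_\infty^2\le e$. Since $\sum_p\varphi(\theta-p)(\theta-p)=u_s$, it follows that

$$\Big|\sum_p\varphi(\theta-p)(\theta-p)\Big|\le Ce,\qquad\sum_p\varphi(\theta-p)|\theta-p|^2\le Ce . \tag{8}$$

Averaging the second bound over a lattice cell gives $\int\bar\varphi(u)|u|^2du\le Ce$.

For $f\in\mathcal F_0$, put

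$$\tilde f(\theta)=f(X(\theta)),\qquad\tilde\rho(\theta)=2^{-L}\rho(X(\theta))\prod_i|\sin\theta_i|.$$

On $\mathbb R^L$, the function $\tilde f$ has bounded first and second derivatives, and $\tilde\rho$ is bounded and Lipschitz. Unfolding $[0,\pi]^L$ by reflections shows that the rule containing $p$ learns the constant

$$F_p=\frac1{\mu_p}\int\bar\varphi(u)\,\tilde\rho(p+u)\tilde f(p+u)\,du,\qquad\mu_p=\int\bar\varphi(u)\,\tilde\rho(p+u)\,du .$$

Its expected firing strength is at most $h^L\mu_p$. Since $\varphi\ge1/2$ on the central cell,

$$\mu_p\ge c\prod_i(h+|\sin p_i|). \tag{9}$$

With $J(u)=\tilde f(p+u)-\tilde f(p)$, write

$$\mu_p\big(F_p-\tilde f(p)\big)=\tilde\rho(p)\int\bar\varphi J\,du+\int\bar\varphi\,[\tilde\rho(p+u)-\tilde\rho(p)]\,J\,du .$$

The first integral is $O(e)$ because $\bar\varphi$ is even. The second is $O(e)$ because both differences are $O(|u|)$. Hence $|F_p-\tilde f(p)|\le Ce/\mu_p$.

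By (8) and Taylor's theorem, $\sum_p\varphi(\theta-p)\tilde f(p)=\tilde f(\theta)+O(e)$. Jensen's inequality and (9) now yield

$$\mathcal E(f)^2\le Ce^2+Ce^2\sum_{p\in h\{0,\dots,M\}^L}\frac{h^L}{\mu_p}\le Ce^2\big(\log(1/h)\big)^L.$$

Since $N\asymp h^{-L}$, this is the stated bound. ∎

The next theorem shows that this exponent cannot be improved in all dimensions at once. Define

$$\Delta_s=\prod_{\ell=1}^{s-1}\frac{L-\ell}{2L-\ell},\qquad\Delta_1=1.$$

**Theorem 4.** *Assume (A1), and let $m=0$ and $1\le s\le L$. For any $s$-sparse rule base with $N$ rules, randomised or not, let $e=\max_i\mathcal E(x_i)$ be the largest error on the coordinate functions.*

*(a) One has $e\ge cN^{-(2-\Delta_s)/L}$.*

*(b) If every non-zero firing strength is at least $\lambda_{\min}>0$, then $e\ge cN^{-2s/((L-1)s+L+1)}$, where $c$ also depends on $\lambda_{\min}$.*

**Proof.** Here $0<e\le1$. Let $c_n=\mathbb E[\lambda_nx]/\mathbb E\lambda_n$ be the centroid of rule $n$. By (2), (5) and Markov's inequality, with probability at least $3/4$,

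$$\Big|x-\sum_n\lambda_nc_n\Big|\le Ce,\qquad\sum_n\lambda_n|x-c_n|^2\le Ce . \tag{10}$$

Apply the weak-type maximal inequality [23] to the counting measure of the centroids. It shows that the inputs violating

$$\#\{n:|c_n-x|\le r\}\le ANr^L\quad\text{for all } r>0 \tag{11}$$

have volume at most $C/A$. For a large constant $A$, both (10) and (11) hold with probability at least $1/2$. Call such outcomes *good*. By (A1), any set covering their inputs has volume at least $c$.

In a good outcome, let $n_0$ be the activated rule whose centroid is nearest to $x$. Then $|x-c_{n_0}|\le C\sqrt e$. Put

$$D(n)=\max\{|c_n-c_{n_0}|,\sqrt e\}.$$

Every activated rule satisfies $|c_n-c_{n_0}|\le2|c_n-x|$. Hence (10) gives

$$\lambda_n|c_n-c_{n_0}|\le Ce/D(n). \tag{12}$$

By (11), $\#\{n:D(n)\le r\}\le CNr^L$ for all $r>0$. This is a property of $n_0$ alone. For $L\ge2$, dyadic summation gives

$$\sum_{n:\,D(n)\le r}\frac1{D(n)}\le CNr^{L-1}. \tag{13}$$

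If $L=1$, then $s=1$ and (13) is not needed.

*(a)* List the other activated rules as $n_1,\dots,n_{s-1}$ in non-decreasing order of $D$. If there are too few, include copies of $n_0$ with zero weight. Define

$$r_\ell=N^{-(1-\Delta_s/\Delta_\ell)/L},\qquad\text{so that}\quad r_1\le\dots\le r_s=1 .$$

Let $\ell\in\{0,\dots,s-1\}$ be the largest index such that $D(n_i)\le r_i$ for all $1\le i\le\ell$. Every later rule has $D(n_i)>r_{\ell+1}$.

By (10) and (12), $x$ lies within $Ce/r_{\ell+1}$ of a parallelepiped with vertex $c_{n_0}$. For $i\le\ell$, its $i$th edge points along $c_{n_i}-c_{n_0}$ and has length $Ce/D(n_i)$, or zero if the centroids coincide. This neighbourhood is covered by $C\prod_{i=1}^{\ell}(r_{\ell+1}/D(n_i))$ balls of radius $Ce/r_{\ell+1}$.

Sum their volumes over $n_1,\dots,n_\ell$ using (13), and then over the at most $N$ possible choices of $n_0$. The good inputs with index $\ell$ are covered by a set of volume at most $Ce^LW_\ell$, where

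$$W_\ell=N^{\ell+1}\,r_{\ell+1}^{-(L-\ell)}\prod_{i=1}^{\ell}r_i^{L-1}.$$

Now $W_0=N^{2-\Delta_s}$. The identity $(2L-\ell)\Delta_{\ell+1}=(L-\ell)\Delta_\ell$ gives

$$\frac{W_\ell}{W_{\ell-1}}=N\,r_\ell^{2L-\ell}\,r_{\ell+1}^{-(L-\ell)}=1 .$$

Summing over $\ell$ yields $c\le Ce^LN^{2-\Delta_s}$, which proves (a).

*(b)* By (10), all activated centroids now lie within $C\sqrt e$ of $c_{n_0}$. There are at most $N(CNe^{L/2})^{s-1}$ such tuples. The $Ce$-neighbourhood of the convex hull of each has volume at most $Ce^{(s-1)/2}e^{L-s+1}$. Therefore $c\le CN^se^{((L-1)s+L+1)/2}$. ∎

**Corollary 2.** *Assume (A2). Let $\alpha^*(s,L)$ be the supremum of the orders attainable on $\mathcal F_0$ by $s$-sparse zero-order rule bases, with randomised selection allowed. Then $\alpha^*(s,L)=2$ if and only if $s\ge L+1$. For each fixed $s$,*

$$\inf_L\alpha^*(s,L)=\lim_{L\to\infty}\alpha^*(s,L)=2-2^{1-s}.$$

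**Proof.** Theorems 1 and 2 give $\alpha^*=2$ for $s\ge L+1$. For $s\le L$, Theorems 3 and 4(a) give $2-2^{1-s}\le\alpha^*\le2-\Delta_s<2$. Finally, $\Delta_s\to2^{1-s}$ as $L\to\infty$. ∎

First-order rules behave differently, at least when their weights are symmetric. Call a rule *unskewed* if the input distribution weighted by its firing strength has vanishing third central moments.

**Theorem 5.** *Assume (A1), and let $m=1$ and $s<L$. Suppose that an $s$-sparse rule base with $N$ rules activates only unskewed rules with probability at least $1/2$. Then*

$$\max_{i,j}\mathcal E(x_ix_j)\ge cN^{-2/(L-s)}.$$

**Proof.** Denote the maximum by $e$. Let $c_n$ and $\Sigma_n$ be the mean and covariance of the weighted input distribution of rule $n$. For an unskewed rule, the residual on the matrix $xx^T$ is $(x-c_n)(x-c_n)^T-\Sigma_n$.

By Markov's inequality, with probability at least $1/4$ the matrix $\sum_n\lambda_n\Sigma_n$ is therefore within $Ce$ of a matrix of rank at most $s$. Some activated rule has $\lambda_n\ge1/s$, so the $(s+1)$th largest eigenvalue of its $\Sigma_n$ is at most $Ce$. Call rules with this eigenvalue bound *flat*. Their expected firing strengths sum to at least $1/(4s)$.

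At least half the weighted distribution of a flat rule lies within $C\sqrt e$ of an $s$-dimensional plane. By (A1), its expected firing strength is at most $Ce^{(L-s)/2}$. Hence $Ne^{(L-s)/2}\ge c$. ∎

**Remark 3.** Such rule bases have order at most $2L/(L-s)$. They need $s\ge L/2$ to reach order four. For fixed $s$, the bound tends to the single-rule order two as $L\to\infty$.

## 5. Illustration and discussion

Table 1 evaluates the exponents of Theorems 3 and 4. Its entries come from the formulas, not from experiments.

**Table 1.** Orders of zero-order systems with $s$ activated rules.

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| Attained for every $L$, up to logarithms | 1 | 1.500 | 1.750 | 1.875 |
| Upper limit, $L=4$ | 1 | 1.571 | 1.857 | 1.971 |
| Upper limit, $L=16$ | 1 | 1.516 | 1.774 | 1.899 |
| Upper limit, $L=16$, non-zero weights bounded below | 1 | 1.362 | 1.548 | 1.662 |

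For zero-order rules, the table supports the proposal in [4] that few rules need to be activated. Four rules recover seven eighths of the gain in order that unrestricted overlap could provide.

It also qualifies the reason given for that proposal, namely that weakly fired rules are negligible. If the non-zero weights stay bounded below as $N$ grows, the limit in Theorem 4(b) tends to $2s/(s+1)$ as $L\to\infty$. This is smaller than $2-2^{1-s}$ for every $s\ge2$. The optimal dimension-free order thus needs weights that tend to zero. In Section 3.3, these weights go to increasingly distant rules, each chosen to cancel the remaining error.

## 6. Conclusion

This paper has determined the best steady-state accuracy of local consequent learning for i.i.d. inputs with a smooth positive density and fixed premises. The order is two for zero-order rules and four for first-order rules. For zero-order rules, the best dimension-free order with $s$ activated rules is $2-2^{1-s}$.

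Three questions remain open. First, Theorems 3 and 4 leave a gap for fixed $L$ and $2\le s\le L$. Second, the least number of activated first-order rules that gives order four is unknown: $5L^3$ suffice, while the lower bound $L/2$ is proved only for unskewed rules. Third, the analysis does not cover premises that keep evolving on a non-stationary stream.
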